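# Stability and false discoveries in the estimation of sparse vector autoregressive processes through convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LASSO estimates a $d$-dimensional autoregression with $s$ nonzero coefficients per equation from about $s\log d$ observations. We determine how many observations make the fitted model stable. In the worst case, no polynomial in $s$ suffices: the LASSO needs $\exp(\Theta(\log^3s))\log d$ observations. Part of this cost is unavoidable. If impulse responses decay at rate $\rho$, an estimator can be rate-optimal, control its false discoveries, and be stable only beyond the sharp threshold
$$\log n\sim\frac{\log^2s}{2\log(1/\rho)}\,.$$
A thresholded debiased LASSO attains this threshold. If false discoveries are tolerated, convex programming gives a sparse, stable, rate-optimal fit of any sparse contraction from about $s\log d$ observations.

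*Keywords:* LASSO, vector autoregressive process, stability, false discovery, sample complexity.

## 1. Introduction

A fitted autoregression is rarely used for a single step. Forecasts, impulse responses and bootstrap samples are computed by iterating it, and they diverge if the fit is explosive. Yule–Walker estimates are automatically stable (Anderson, 1971), but high-dimensional models are usually fitted by regularized least squares. The estimation error of such methods is well understood: see Basu and Michailidis (2015), Kock and Callot (2015), Han, Lu and Liu (2015), and, for hierarchical lag penalties, Nicholson et al. (2020).

Chakraborty, Lederer and von Sachs (2023) pointed out that this theory leaves the stability of the fit open. For a collection of decoupled scalar processes, their main theorem asserts three guarantees at once: a small estimation error, a bound on the false discoveries, and stability. They named multivariate processes as the next problem. This paper asks when these three guarantees are compatible for a sparse vector autoregression (VAR), and when the LASSO itself is stable.

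Existing routes to stability are of two kinds. The first is perturbation, which requires the error to be small in a norm that also controls the true dynamics. The Frobenius bounds of Basu and Michailidis (2015) serve this purpose only when $n$ exceeds the total number of nonzero coefficients. Other arguments restrict the model. They assume a small $\ell^1$-norm (Kazemipour et al., 2017), sparse columns, or control of the impulse responses in the maximum row-sum norm (Krampe and Paparoditis, 2021; Adamek, Smeekes and Wilms, 2023). Under row sparsity and the usual spectral assumptions, that norm can be a power of $d$.

The second route imposes stability, by a constraint (He, She and Wu, 2013), a projection (Jongeneel, Sutter and Kuhn, 2023), or a prior (Heaps et al., 2026). We know of no result on what this costs in terms of variable selection.

**Current limitations and our contributions**

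- **L1.** It is unknown whether a LASSO fit is stable once every equation is estimated accurately.
- **C1.** It is not. The worst-case sample size for stability is $\exp(\Theta(\log^3s))\log d$. The lower bound holds for a nilpotent transition matrix of small norm, simultaneously for a wide range of tuning parameters. The upper bound holds for any number of lags.
- **L2.** It is unknown whether a better estimator could deliver the three guarantees at a reasonable sample size.
- **C2.** No estimator can, whatever its computational cost, until $\log n$ reaches $(1-o(1))\log^2s/(2\log(1/\rho))$. The constant is sharp, and a polynomial-time estimator attains it.
- **L3.** Stabilizing a sparse fit by projection generally makes it dense.
- **C3.** For contractions, we obtain sparsity, stability and the optimal rate from $n\gtrsim s\log d$ observations. So the obstacle in C2 is the requirement that the selected coefficients be real.

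The threshold in C2 has a simple explanation. Deleting the undetectable entries of a matrix with $s$-sparse rows can increase its norm by a factor close to $\sqrt s$. The amplified vector is spread over about $n$ series. Equations with $s$ terms need $\log n/\log s$ steps to collect it again, and each step loses a factor $\rho$. The resulting loop has gain $\sqrt s\,\rho^{\log n/\log s}$, which equals one at the threshold. For the LASSO, one false discovery can cause further ones, and such a cascade replaces $\sqrt s$ by $\exp(\Theta(\log^2s))$.

Several ingredients are known. Thresholding can damage spectral properties (Guillot and Rajaratnam, 2012), and shrinkage with correlated regressors creates false discoveries (Zhao and Yu, 2006). We use the debiasing method of Zhang and Zhang (2014) and Javanmard and Montanari (2014), the hole-filling argument of Widman (1971), and random sparsification as in Achlioptas and McSherry (2007).

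**Organization of the paper.** Section 2 fixes notation. Section 3 gives the model, the estimators and the main theorem. Section 4 proves the stability guarantees and states the lower bounds. Section 5 treats C3. The appendices contain the remaining proofs and the known results that we use.

## 2. Preliminaries

### 2.1. General notations

- For a matrix $B$, we write $B_i$ for its $i$th row, $\|B\|_p$ for its operator norm on complex $\ell^p$, and $\|B\|_F$ for its Frobenius norm.
- $\|B\|_0$ is the number of nonzero entries, $\|B\|_{\rm row}:=\max_i\|B_i\|_2$, and $\operatorname{rad}(B)$ is the spectral radius.
- The false discovery proportion of an estimate $\hat A$ of $A$ is
$$\operatorname{FDP}(\hat A):=\frac{|\operatorname{supp}\hat A\setminus\operatorname{supp}A|}{\max\{1,\|\hat A\|_0\}}\,.$$
- Throughout, $\rho,\eta\in(0,1)$ and $\epsilon\in(0,1/2]$ are fixed. Positive constants $c,C$ depend only on them and may change between lines. The sparsity $s$ exceeds a sufficiently large constant of this kind, and $o(1)$ refers to $s\to\infty$, uniformly in the remaining parameters.

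### 2.2. Notations for autoregressive processes

Let $d\ge2$, and consider
$$X_t=A_1X_{t-1}+\dots+A_LX_{t-L}+U_t\in\mathbb R^d,$$
with independent innovations $U_t\sim N(0,\Sigma)$. Put
$$A:=(A_1,\dots,A_L),\qquad \mathcal A_z:=I-\sum_{l=1}^LA_lz^l.$$

**Definition 2.1 (Stability).** $A$ is *stable* if $\det\mathcal A_z\ne0$ for $|z|\le1$. Its impulse responses are then defined by $\mathcal A_z^{-1}=\sum_{t\ge0}\Psi_tz^t$.

For $L=1$, stability means $\operatorname{rad}(A)<1$.

## 3. Statistical Model and Estimator

### 3.1. Statistical Model

Upper bounds are proved over a large class, and lower bounds over a small one.

**Definition 3.1 (Model classes).** The class $\mathcal V$ consists of the stable models in which each row of $A$ has at most $s$ nonzero entries and
$$\epsilon I\preceq\Sigma\preceq\epsilon^{-1}I,\qquad \max_{|z|\le1}\|\mathcal A_z\|_2\le\epsilon^{-1},\qquad \|\Psi_t\|_2\le\epsilon^{-1}\rho^t\quad(t\ge0).$$
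The subclass $\mathcal C$ consists of the models with $L=1$, $\Sigma=I$, $\|A\|_2\le\rho$, and at most $s$ nonzero entries per row.

We observe $X_{1-L},\dots,X_n$ from the stationary process. Let $\boldsymbol X_t\in\mathbb R^{dL}$ stack $X_{t-1},\dots,X_{t-L}$, and put
$$\Gamma:=\mathbb E\boldsymbol X_t\boldsymbol X_t^\top,\qquad \hat\Gamma:=\frac1n\sum_{t=1}^n\boldsymbol X_t\boldsymbol X_t^\top,\qquad Z_i:=\frac1n\sum_{t=1}^nU_{t,i}\boldsymbol X_t.$$
On $\mathcal V$, the spectral density is bounded above and below. Hence $\Gamma$, and the covariance operator of the entire process, have spectrum in $[c,C]$. Parseval's identity also gives
$$\sum_{i,l}A_{l,ij}^2\le\epsilon^{-2}\qquad\text{for every series }j.\tag{1}$$

### 3.2. Estimation Pipeline

A LASSO solution $\hat A^\lambda$ has rows
$$\hat A_i^\lambda\in\operatorname*{argmin}_{a\in\mathbb R^{dL}}\Big\{\frac1{2n}\sum_{t=1}^n(X_{t,i}-a^\top\boldsymbol X_t)^2+\lambda\|a\|_1\Big\}.$$
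For $L=1$, this is also the elementwise hierarchical estimator of Nicholson et al. (2020). The usual tuning parameter is
$$\lambda_0:=C_0\sqrt{\log(dL)/n},$$
where $C_0$ is a sufficiently large constant.

> **Algorithm 1 (Thresholded debiased LASSO).**
>
> 1. Compute $\hat A=\hat A^{\lambda_0}$, and put $\nu:=\lambda_0^{1/4}$.
> 2. For each $j\le dL$, let $\hat m_j$ minimize $\frac12m^\top\hat\Gamma m-e_j^\top m+\nu\|m\|_1$ over $\|m\|_1\le\nu^{-2}$.
> 3. Put $\tilde A_{ij}:=\hat A_{ij}+\frac1n\sum_t\hat m_j^\top\boldsymbol X_t\,(X_{t,i}-\hat A_i\boldsymbol X_t)$.
> 4. Return $\check A_{ij}:=\tilde A_{ij}\mathbf 1\{|\tilde A_{ij}|>2\lambda_0\}$.

Define the critical sample size
$$n_*:=\exp\Big(\frac{\log^2s}{2\log(1/\rho)}\Big).$$

**Theorem 3.2 (Main Theorem).**

1. *The LASSO.*

   (a) For every model in $\mathcal V$, with probability at least $1-1/(dL)$, all LASSO solutions with $\lambda_0\le\lambda\le e^{-C\log^3s}$ are stable.

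   (b) Let $L=1$ and $d\ge n^2$. There is a nilpotent $A\in\mathcal C$ such that, with probability at least $1-1/d$, all LASSO solutions with
   $$\max\{\lambda_0,e^{-c\log^3s}\}\le\lambda\le s^{-5}$$
   have spectral radius at least $2$.

2. *The three guarantees.*

   (a) Let $n\ge n_*^{1+\eta}\log(dL)$. For every model in $\mathcal V$, with probability at least $1-1/(dL)$,
   $$\|\check A-A\|_{\rm row}\le3\sqrt s\lambda_0,\qquad\operatorname{FDP}(\check A)=0,\qquad\check A\text{ is stable}.$$

   (b) Let $L=1$ and $s^{10}\le n\le\min\{d,n_*^{1-\eta}\}$. For every estimator $\hat A$, there is $A\in\mathcal C$ under which the event
   $$\|\hat A-A\|_{\rm row}\le s^{\eta/20}\sqrt{s/n},\qquad\operatorname{FDP}(\hat A)\le1-\eta,\qquad\operatorname{rad}(\hat A)\le1+c\tag{2}$$
   has probability at most $\eta$.

3. *Stability with false discoveries.* Let $n\ge Cs\log d$. There is a randomized estimator, computed by convex programming, that is always stable. For every $A\in\mathcal C$, with probability at least $1-C/d$, it has at most $Cs\log d$ nonzero entries per row and row error at most $C\sqrt s\lambda_0$.

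*Proof.* Parts 1(a) and 2(a) are Theorem 4.6. Parts 1(b), 2(b) and 3 follow from Theorems 4.7, 4.8 and 5.1, respectively. ∎

The error $\sqrt s\lambda_0$ is the usual minimax rate of sparse regression (Raskutti, Wainwright and Yu, 2011). If $\log d=s^{o(1)}$, it lies within the tolerance in (2). For such $d\ge n$, part 2 therefore locates the threshold at $\log n=(1+o(1))\log n_*$.

On $\mathcal C$, any *two* of the three guarantees are available once $n\ge Cs^{10}\log d$. Proposition 4.3 gives accuracy without false discoveries, part 3 gives accuracy with stability, and the zero matrix gives the remaining pair.

## 4. Statistical Guarantees

### 4.1. Estimation error and false discoveries

This subsection uses standard arguments, which are given in Appendix A. Let $m_j$ minimize $\frac12m^\top\Gamma m-e_j^\top m+\nu\|m\|_1$ over $\mathbb R^{dL}$.

**Lemma 4.1 (Effective noise).** Suppose $\lambda_0\le1$. Let $\Omega$ be the event that all entries of $\hat\Gamma-\Gamma$, all entries of the $Z_i$, and all numbers $m_j^\top Z_i$ have modulus at most $\lambda_0/200$. Then $\mathbb P(\Omega)\ge1-1/(dL)$.

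**Lemma 4.2 (Reduction to a deterministic problem).** On $\Omega$, let $\lambda_0\le\lambda\le s^{-5}$ and $\Delta:=\hat A_i^\lambda-A_i$. Then
$$\|\Delta\|_2\le C\sqrt s\lambda,\qquad\|\Delta\|_1\le Cs\lambda,\qquad\|\Delta\|_0\le Cs.\tag{3}$$
Moreover,
$$\Gamma\Delta=\lambda(\xi-g)\quad\text{for some }\|\xi\|_\infty\le0.01\text{ and }g\in\partial\|\hat A_i^\lambda\|_1.\tag{4}$$
For a given $\xi$, relation (4) determines $\Delta$ uniquely.

**Proposition 4.3 (Entrywise error).** On $\Omega$, if $\lambda_0\le s^{-5}$, then
$$|\check A_{ij}-A_{ij}|\le\min\{|A_{ij}|,3\lambda_0\}\qquad\text{for all }i,j.$$

### 4.2. Stability of the estimated VAR model

The true dynamics are controlled on $\ell^2$, where the error need not be small. The error is small on $\ell^\infty$, where the dynamics are not controlled. We work on $\ell^p$, with $p-2$ of order $1/\log s$.

**Lemma 4.4 (Stability criterion).** Consider a model in $\mathcal V$. Let $\rho<\rho_1<1$, and suppose that
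$$\theta:=\frac{2\log(\rho_1/\rho)}{\log s}<1.$$
Let $\Delta=(\Delta_1,\dots,\Delta_L)$ have at most $s'$ nonzero entries per row, each of modulus at most $\tau$. Suppose that $\sum_{i,l}\Delta_{l,ij}^2\le E$ for all $j$, where $E\ge1$. Then $A+\Delta$ is stable if
$$(s'E)^{1/2}(\tau\sqrt{s'})^\theta<\epsilon(1-\rho_1).\tag{5}$$

*Proof.* Put $p:=2/(1-\theta)$. The recursion $\Psi_t=\sum_lA_l\Psi_{t-l}$ shows that each row of $\Psi_t$ has at most $s^t$ nonzero entries. Thus $\|\Psi_t\|_\infty\le s^{t/2}\|\Psi_t\|_2$, and the Riesz–Thorin theorem gives
$$\|\Psi_t\|_p\le\epsilon^{-1}\rho^ts^{t\theta/2}=\epsilon^{-1}\rho_1^t.$$
Hence $\|\mathcal A_z^{-1}\|_p\le1/(\epsilon(1-\rho_1))$ for $|z|\le1$.

Let $\Delta(z):=\sum_l\Delta_lz^l$. Hölder's inequality in each row gives, for $|z|\le1$,
$$\|\Delta(z)x\|_p^p\le s'^{\,p-1}\sum_j|x_j|^p\sum_{i,l}|\Delta_{l,ij}|^p\le s'^{\,p-1}\tau^{p-2}E\,\|x\|_p^p.$$
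So $\|\Delta(z)\|_p$ is at most the left side of (5). A Neumann series now inverts $\mathcal A_z-\Delta(z)$. ∎

For the LASSO, the difficulty is that many equations may wrongly select the same series. The next result limits this effect.

**Proposition 4.5 (Column energy of the LASSO).** On $\Omega$, for $\lambda_0\le\lambda\le s^{-5}$,
$$\max_j\sum_{i,l}(\hat A^\lambda_{l,ij}-A_{l,ij})^2\le e^{C\log^2s}.$$

*Proof.* Join two series $j,k$ by an edge if $|\operatorname{Cov}(X_{t,j},X_{t',k})|\ge s^{-3}$ for some $t,t'$. The rows of the covariance operator have bounded $\ell^2$-norm, so all degrees are at most $Cs^6$.

Fix an equation $i$, and let $\Delta$ be its error vector. Call a series $k$ a *source* if $|A_{l,ik}|\ge\lambda/s^2$ for some $l$. The *distance* of a regressor is the graph distance, possibly infinite, from its series to the set of sources. Let $\Delta^{(r)}$ be the restriction of $\Delta$ to distances at least $r$, and put $a_r:=\|\Delta^{(r)}\|_2$.

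By (4), $\hat A^\lambda_{ij}(\Gamma\Delta)_j\le0$ for every regressor $j$. Therefore $\Delta_j(\Gamma\Delta)_j\le2\lambda|A_{ij}|$, and
$$\langle\Delta^{(r)},\Gamma\Delta\rangle\le2\lambda^2/s\qquad(r\ge1).$$
Split $\Delta$ into its parts at distance at least $r$, exactly $r-1$, and at most $r-2$. The last part contributes at most $s^{-3}\|\Delta\|_1^2\le C\lambda^2/s$ in modulus. Consequently,
$$c\,a_r^2\le Ca_r(a_{r-1}^2-a_r^2)^{1/2}+C\lambda^2/s.$$
Young's inequality gives $a_r^2\le C(a_{r-1}^2-a_r^2)+C\lambda^2/s$, and hence
$$a_r^2\le(1-c)a_{r-1}^2+C\lambda^2/s.$$
Since $a_0^2\le Cs\lambda^2$, we obtain $a_R^2\le C\lambda^2/s$ for $R:=\lceil C\log s\rceil$. A regressor $j$ at distance greater than $R$ then satisfies
$$|(\Gamma\Delta)_j|\le Ca_R+s^{-3}\|\Delta\|_1<\lambda/2.$$
By (4), it is not selected.

Now fix a series $j$. An equation that selects it has a source within distance $R$ of $j$. There are at most $(Cs^6)^{R+1}$ series within that distance. By (1), each is a source for at most $s^4/(\epsilon\lambda)^2$ equations. Each such equation contributes at most $Cs\lambda^2$ to the sum in the statement. All other equations together contribute at most $\epsilon^{-2}$, again by (1). ∎

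**Theorem 4.6 (Stability Guarantee).** Parts 1(a) and 2(a) of Theorem 3.2 hold.

*Proof.* In both parts we may assume $\lambda_0\le s^{-5}$ and work on $\Omega$. Define $\rho_1$ by $\log(1/\rho)=(1+\eta/2)\log(\rho_1/\rho)$. Then
$$\theta=\frac{\log s}{(1+\eta/2)\log n_*}\asymp\frac1{\log s}.$$

For the LASSO, take $s'=Cs$, $\tau=C\sqrt s\lambda$ and $E=e^{C\log^2s}$. Condition (5) holds once $\theta\log(1/\lambda)\ge C\log^2s$. This proves 1(a).

For $\check A$, Proposition 4.3 gives the error bound and excludes false discoveries. With (1), it also permits $s'=s$, $\tau=3\lambda_0$ and $E=\epsilon^{-2}$. Since $\lambda_0\le C_0n_*^{-(1+\eta)/2}$, the left side of (5) is at most
$$Cs^{1/2-(1+\eta)/(2+\eta)}=o(1).$$
This proves 2(a). ∎

### 4.3. Lower bounds

The first lower bound shows that the quasi-polynomial factor in Proposition 4.5 occurs. Its proof is in Appendix B.

**Theorem 4.7 (Explosive LASSO paths).** Let $L=1$, $d\ge n^2$ and $\lambda_0\le s^{-5}$. There is a nilpotent $A\in\mathcal C$ such that, on $\Omega$, every LASSO solution with $\lambda_0\le\lambda\le s^{-5}$ satisfies
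$$\log\operatorname{rad}(\hat A^\lambda)\ge c\min\Big\{\log s,\frac{\log^3s}{\log(1/\lambda)}\Big\}-C.$$

By (3), each equation of these explosive fits has $\ell^1$-error at most $Cs^{-4}$.

The second lower bound applies to every estimator, including randomized ones that know $s$ and $\rho$. Its proof is in Appendix C.

**Theorem 4.8 (Stability forces false discoveries).** Let $L=1$ and $s^{10}\le n\le\min\{d,n_*^{1-\eta}\}$. There is a prior on $\mathcal C$ under which the event (2) has probability $o(1)$, uniformly over all estimators.

## 5. Algorithmic Aspects

Below $n_*$, an accurate and stable fit may have to contain many coefficients that are zero in the true model. Their role is to reproduce the collective effect of the undetectable ones. This section finds such coefficients for $A\in\mathcal C$, with $s$ and $\rho$ known.

Let $B$ retain the $s$ entries of largest modulus in each row of $\hat A^{\lambda_0}$. Put $\delta:=C_1\sqrt s\lambda_0$ and $\gamma:=C_2\log d$, with large constants $C_1,C_2$.

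> **Algorithm 2 (Sparse stable estimation).**
>
> 1. Find $Q\in\mathbb R^{d\times d}$ and $\pi\in[0,1]^{d\times d}$ such that $\|Q\|_2\le\rho$, $\pi=1$ on $\operatorname{supp}B$, and
> $$\max_i\sum_j\pi_{ij}\le2s,\qquad\max_i\sum_j\frac{(Q_{ij}-B_{ij})^2}{\pi_{ij}}\le\delta^2,\qquad\max_j\sum_i\frac{Q_{ij}^2}{\pi_{ij}}\le1.$$
> 2. Put $\pi'_{ij}:=\min\{1,\gamma(\pi_{ij}+\sqrt s\,|Q_{ij}-B_{ij}|/\delta)\}$. Independently for each entry, set $A^\circ_{ij}:=Q_{ij}/\pi'_{ij}$ with probability $\pi'_{ij}$, and $A^\circ_{ij}:=0$ otherwise.
> 3. Return zero if Step 1 is infeasible or $\|A^\circ\|_2>(1+\rho)/2$. Otherwise return $A^\circ$.

Here $0/0:=0$. The function $x^2/y$ is jointly convex, and Step 1 is a semidefinite feasibility problem.

**Theorem 5.1 (Sparse stable estimation).** Algorithm 2 satisfies part 3 of Theorem 3.2.

*Proof.* Step 3 guarantees stability. Inequality (6) in Appendix A and the restricted eigenvalue bound D4 give $\|\hat A^{\lambda_0}-A\|_{\rm row}\le\delta/2$ with probability at least $1-C/d$. Since $B_i$ is a best $s$-sparse approximation of $\hat A_i^{\lambda_0}$, we have $\|B-A\|_{\rm row}\le\delta$. The sample size ensures $\delta\le1$. Step 1 is then feasible: take $Q=A$, and let $\pi$ be the indicator of $\operatorname{supp}A\cup\operatorname{supp}B$.

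Condition on the data. Cauchy–Schwarz gives $\|Q_i-B_i\|_1\le\sqrt{2s}\,\delta$, so $\sum_j\pi'_{ij}\le4\gamma s$. By Chernoff's bound, all rows of $A^\circ$ have at most $8\gamma s$ nonzero entries, except with probability $de^{-\gamma s}$.

If $0<\pi'_{ij}<1$, then $B_{ij}=0$ and $|Q_{ij}|/\pi'_{ij}\le\delta/(\gamma\sqrt s)$. On the preceding event, therefore,
$$\|A_i^\circ-B_i\|_2^2\le\delta^2+8\delta^2/\gamma\le4\delta^2.$$

The entries of $A^\circ-Q$ are independent, centered and bounded by $1/\gamma$. Their variances sum to at most $1/\gamma$ in every row and column. By D3, $\|A^\circ-Q\|_2\le(1-\rho)/2$, except with probability $2de^{-c\gamma}$. On these events the algorithm returns $A^\circ$, and $\|A^\circ-A\|_{\rm row}\le3\delta$. ∎

## 6. Conclusion

For sparse vector autoregressions, the three guarantees considered by Chakraborty, Lederer and von Sachs (2023) are compatible only beyond a quasi-polynomial sample size, whose exponent we have determined. The LASSO needs a still larger sample to be stable. Both lower bounds are worst-case statements. They use series that weakly influence many others, which row sparsity permits.

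Three questions remain. We have not matched the constants in the exponent $\log^3s$, and our results do not cover tuning parameters below $\lambda_0$. We also do not know whether Theorem 5.1 extends, in polynomial time, from $\mathcal C$ to $\mathcal V$.

## Appendix A: Proofs for Section 4.1

*Proof of Lemma 4.1.* Each entry of $\hat\Gamma$ is a quadratic form in a Gaussian vector whose covariance has norm at most $C$. Its matrix has operator norm at most $1/n$ and Frobenius norm at most $n^{-1/2}$. By D2, the required bound on this entry fails with probability at most $2e^{-cn\lambda_0^2}$.

Comparing the objective at $m_j$ with its value at zero gives $\|m_j\|_2\le C$ and $\|m_j\|_1\le C/\nu$. When the bounds on $\hat\Gamma$ hold, it follows that $m^\top\hat\Gamma m\le C$ for $m=e_j$ and for $m=m_j$. For deterministic $m$ and $x$, successive conditioning gives
$$\mathbb E\exp\big(xn\,m^\top Z_i-\tfrac12x^2n\Sigma_{ii}m^\top\hat\Gamma m\big)=1.$$
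Hence
$$\mathbb P\big(|m^\top Z_i|>\lambda_0/200,\ m^\top\hat\Gamma m\le C\big)\le2e^{-cn\lambda_0^2}.$$
A union bound completes the proof for large $C_0$. ∎

*Proof of Lemma 4.2.* Let $S:=\operatorname{supp}A_i$. Comparing the LASSO objective with its value at $A_i$ gives
$$\Delta^\top\hat\Gamma\Delta\le3\lambda\|\Delta_S\|_1-\lambda\|\Delta_{S^c}\|_1,\qquad\text{so}\qquad\|\Delta\|_1\le4\sqrt s\|\Delta\|_2.\tag{6}$$
Thus $\Delta^\top\hat\Gamma\Delta\ge(c-16s\lambda_0)\|\Delta\|_2^2$, and the first two bounds in (3) follow.

The optimality condition is $\hat\Gamma\Delta=Z_i-\lambda g$. This gives (4), with $\lambda\xi:=Z_i-(\hat\Gamma-\Gamma)\Delta$. Each selected coordinate satisfies $|(\Gamma\Delta)_j|\ge0.99\lambda$, while $\|\Gamma\Delta\|_2^2\le Cs\lambda^2$. This proves the third bound.

Finally, (4) is the optimality condition for the strictly convex function
$$\Delta\longmapsto\tfrac12\Delta^\top\Gamma\Delta-\lambda\xi^\top\Delta+\lambda\|A_i+\Delta\|_1,$$
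which proves uniqueness. ∎

*Proof of Proposition 4.3.* On the constraint set in Step 2, replacing $\hat\Gamma$ by $\Gamma$ changes the objective by at most $\lambda_0\nu^{-4}=1$. The population objective at $\hat m_j$ is therefore at most one. It follows that $\|\hat m_j\|_2\le C$ and $\|\hat m_j\|_1\le C/\nu$. In particular, the constraint is inactive, and
$$\|e_j-\hat\Gamma\hat m_j\|_\infty\le\nu,\qquad\|(\hat\Gamma-\Gamma)\hat m_j\|_\infty\le C\nu^3.$$

For $m=m_j$ and for $m=\hat m_j$, the optimality conditions show that the entries of $e_j-\Gamma m$ have modulus at least $\nu/2$ on $\operatorname{supp}m$. Both supports thus have size at most $C/\nu^2$. Put $v:=\hat m_j-m_j$. Subtracting the optimality conditions and using monotonicity of the subdifferential gives
$$c\nu^2\|v\|_1^2\le v^\top\Gamma v\le C\nu^3\|v\|_1.$$
Hence $\|v\|_1\le C\nu$. With $\Delta:=\hat A_i-A_i$, we obtain
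$$|\tilde A_{ij}-A_{ij}|=\big|\hat m_j^\top Z_i+(e_j-\hat\Gamma\hat m_j)^\top\Delta\big|\le\frac{1+C\nu}{200}\lambda_0+Cs\nu\lambda_0\le\lambda_0.$$
A retained entry therefore has $|A_{ij}|>\lambda_0$, and a deleted entry has $|A_{ij}|\le3\lambda_0$. The claim follows in both cases. ∎

## Appendix B: Proof of Theorem 4.7

Fix $\beta\in[\lambda_0,s^{-5}]$. We construct a model with at most $C\beta^{-3}$ series that works for all $\lambda\in[\beta/2,\beta]$ with $\lambda\ge\lambda_0$.

**Step 1: a tree of blocks.** Put $\gamma:=\rho^2/(8+2\rho^2)\le1/8$, and fix an integer $\ell$ with $\gamma3^{\ell/2}\ge32$. Consider a rooted tree of height $h$ whose vertices are disjoint blocks of coordinates. A block at level $r$ has size $b_r:=3^{\ell(h-r)}$. The leaves have level zero.

The root is a single coordinate $o$ and has one child $B$. For this child, put $v_B:=e_o$.

A block $P$ at level $1\le r<h$ is identified with $\mathbb F_3^{\ell(h-r)}$. It has one child $B$ for each of its $(b_r-1)/2$ linear hyperplanes $H_B$. For these children, put
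$$v_B:=\frac{3\cdot\mathbf 1_{H_B}-\mathbf 1_P}{\sqrt{2b_r}}.$$
Distinct hyperplanes meet in one ninth of $P$. These vectors and $\mathbf 1_P/\sqrt{b_r}$ are therefore orthonormal. By counting dimensions, they span the even functions on $P$.

For every block $B$ other than the root, define
$$u_B:=\mathbf 1_B/\sqrt{|B|}+v_B.$$
The vectors $u_B$ are mutually orthogonal and have squared norm two.

The number of leaves is $Q_h=\prod_{r=1}^{h-1}(3^{\ell r}-1)/2$. Choose the largest $h$ with $3^{\ell h}\le s$ and $Q_h\le1/\beta$, and write $Q:=Q_h$. Since $Q_{h+1}\le sQ_h$,
$$Q\ge\min\{e^{c\log^2s},\beta^{-4/5}\}\ge s^4.\tag{7}$$
Let $F$ be the union of all blocks. Then $|F|\le2Qs$.

**Step 2: the process.** Put $m:=\lfloor\rho^2/(9\beta^2s)\rfloor$. Let $N=s^k$ be the largest power of $s$ not exceeding $Qm$. The series form layers $D,F,I_0,\dots,I_k$, with $|I_j|=s^{k-j}$. Their equations are as follows.

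- The series in $D$ are white noise.
- For each non-root block $B$, one series in $D$ acts on $F$ through the column $\rho u_B/\sqrt8$.
- Each series in $F\setminus\{o\}$ also has its own private regressor in $D$, with coefficient $\rho/2$.
- Each series in $I_0$ has coefficient $3\beta$ on all coordinates of one leaf. Each leaf is used at most $m$ times.
- For $j\ge1$, the layer $I_{j-1}$ is partitioned into groups of size $s$. Each series in $I_j$ has coefficient $\rho/\sqrt s$ on its own group.
- The series $o$ has coefficient $\rho/(2\sigma)$ on the single series in $I_k$, where $\sigma$ is the standard deviation of that series.

The series $o$ influences no other series. Thus $A$ is nilpotent and $\sigma\ge1$ is well defined. Every row has at most $s$ nonzero entries. The rows of different layers use disjoint columns, and each layer has norm at most $\rho$. Hence $A\in\mathcal C$, and $\sigma\le(1-\rho^2)^{-1/2}$.

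Give the layers depths $0,1,\dots,k+2$. If $i\ne o$ has depth $a$, then $X_{t,i}$ depends only on innovations $U_{t',i'}$ with $t'-\operatorname{depth}(i')=t-a$. The same holds for $o$, apart from its input from $I_k$, which corresponds to $a=k+3$. Consequently, $\Gamma$ is block diagonal over the layers, and
$$\Gamma_{FF}=(1+\rho^2/4)\,G,\qquad G:=I+\gamma\sum_Bu_Bu_B^\top.$$
Relation (4) now separates over the layers. By uniqueness, a fitted row vanishes on every layer on which the true row vanishes.

**Step 3: every equation in $I_0$ selects $o$.** We claim that
$$\lambda\le(-1)^{h-1}\hat A^\lambda_{io}\le C\lambda\qquad(i\in I_0).\tag{8}$$
Fix such an equation and its vector $\xi$ in (4). Let $B_0,\dots,B_h=\{o\}$ be the path from its leaf to the root, and let $S$ be the union of these blocks. Abbreviate $u_r:=u_{B_r}$ and $v_r:=v_{B_r}$.

We construct a solution of (4) supported on $S$, with signs
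$$g=1\ \text{ on }B_0,\qquad g=(-1)^{r-1}\operatorname{sign}(v_{r-1})\ \text{ on }B_r\quad(r\ge1).$$
Put $y:=(\xi-g)_S$. For $1\le r<h$, let $P_r$ project onto the span of the vectors $v_B$, where $B\ne B_{r-1}$ is a child of $B_r$. Then
$$G_{SS}=I+\gamma\sum_{r<h}u_ru_r^\top+\gamma\sum_{1\le r<h}P_r.$$
By orthogonality,
$$x:=G_{SS}^{-1}y=y-\frac\gamma{1+2\gamma}\sum_{r<h}\langle u_r,y\rangle u_r-\frac\gamma{1+\gamma}\sum_{1\le r<h}P_ry.\tag{9}$$
Extend $x$ by zero. Our candidate is $\Delta:=\lambda x/(1+\rho^2/4)$.

The mean of $g$ is $1$ on $B_0$, and it is $(-1)^r/3$ on $B_r$ for $1\le r<h$. Also,
$$|\langle v_r,y\rangle|\le1.01\sqrt{b_{r+1}}\le0.01\sqrt{b_r}.$$
Therefore
$$\tfrac14\sqrt{b_r}\le(-1)^{r+1}\langle u_r,y\rangle\le2\sqrt{b_r}\qquad(0\le r<h).\tag{10}$$

On $B_r$, the vector $g$ lies in the span of $\mathbf 1_{B_r}$ and $v_{r-1}$. Thus $P_ry=P_r\xi$. The operator $P_r$ is the projection onto even functions, minus the projections onto $\mathbf 1_{B_r}$ and $v_{r-1}$. These three projections have $\ell^\infty$-norms $1$, $1$ and $4/3$. Hence $\|P_ry\|_\infty\le0.04$.

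Consider (9) on $B_r$, for $r\ge1$. By (10), the term containing $u_{r-1}$ has the signs of $g$, and its entries have modulus at least $\gamma3^{\ell/2}/8\ge4$. The other terms together have modulus at most two. So $x$ has the prescribed signs on $B_r$, and $2\le|x_o|\le C$. On $B_0$, we have $|x_j|\le2$, so $3\beta+\Delta_j>0$, as required.

It remains to check the coordinates $j\in F\setminus S$. There, $(Gx)_j$ vanishes unless $j$ belongs to a child $B$ of a path block. In that case,
$$|(Gx)_j|=\frac\gamma{1+\gamma}\frac{|\langle v_B,y\rangle|}{\sqrt{|B|}}\le\frac18.$$
Thus $g_j:=\xi_j-(Gx)_j$ lies in $[-1,1]$. The candidate satisfies (4), and uniqueness proves (8).

**Step 4: the fitted loop.** The fitted rows in $D$ vanish, and those in $F\setminus\{o\}$ use only $D$. These series can be removed when computing the nonzero eigenvalues. What remains is block cyclic:
$$o\to I_0\to I_1\to\dots\to I_k\to o.$$
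The $(k+2)$th power of its spectral radius is the modulus of the product of these blocks, which is a scalar.

Use the fitted first block and, for the moment, the true remaining blocks. By (8), the product has modulus at least $c\lambda(\rho\sqrt s)^k$. By (3), each remaining fitted block differs from the true one by at most $Cs\lambda$ in $\|\cdot\|_\infty$. Substituting these blocks changes the product by at most
$$C\lambda(\rho\sqrt s)^k\big((1+Cs\lambda)^{k+1}-1\big).$$
Since $N\le\beta^{-3}$, we have $k+2\le4\log(1/\beta)/\log s$. Hence $ks\lambda=o(1)$, and the change is negligible. Using $N\ge Qm/s$ and (7), we conclude that
$$\operatorname{rad}(\hat A^\lambda)^{k+2}\ge c\lambda\rho^k\sqrt N\ge c\rho^k\sqrt Q/s\ge c\rho^kQ^{1/4}.$$
Taking logarithms, and using (7) and the bound on $k$, gives the asserted inequality.

Finally, take the direct sum of these models over all $\beta=2^{-j}s^{-5}\ge\lambda_0$, $j\ge0$. It uses at most $C\lambda_0^{-3}\le n^2$ series. Fill the remaining coordinates with white noise. Relation (4) separates over the summands, so this single model works for all $\lambda\in[\lambda_0,s^{-5}]$. ∎

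## Appendix C: Proof of Theorem 4.8

We show that a fit with many nonzero entries makes almost only false discoveries, and that an accurate fit with few nonzero entries is explosive.

**Step 1: the prior.** Put
$$b:=\lceil s\log s\rceil,\qquad\pi:=\frac s{4b},\qquad K:=s^{\eta/2},\qquad\iota:=\frac1{\sqrt n\log^2s},\qquad\sigma^2:=\iota^2\pi(K+1).$$
Let $N=b2^m$, where $m$ is the largest integer with $N\sigma^2\le\rho^2/16$. Then $N\asymp n\log^5s/K$. In particular, $N\le n/2$ and $2^m\ge s^8$.

Set $k:=\lceil m/\lfloor\log_2s\rfloor\rceil\ge8$. Splitting $m$ into $k$ nearly equal integers gives
$$2^m=q_1\cdots q_k,\qquad\sqrt s\le q_j\le s.$$
Since $k\le1+\log n/\log(s/2)$, the assumption $n\le n_*^{1-\eta}$ implies
$$k\le C\log s,\qquad\rho^k\ge cs^{-(1-\eta)/2}.\tag{11}$$

Take disjoint layers $I_0,\dots,I_k$, with $|I_0|=N$ and $|I_j|=|I_{j-1}|/q_j$. Then $|I_k|=b$, and at most $2N\le d$ series are used. All other series are white noise.

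For $j\ge1$, partition $I_{j-1}$ into groups of size $q_j$. Each series in $I_j$ has coefficient $\rho/\sqrt{q_j}$ on its own group. The equations in $I_0$ use the series in $I_k$, through an $N\times b$ matrix $W$ with independent entries
$$W_{ij}=\begin{cases}K\iota&\text{with probability }\pi/K,\\-\iota&\text{with probability }\pi,\\0&\text{otherwise.}\end{cases}$$
These entries have mean zero and variance $\sigma^2$. Let $V$ be the entrywise positive part of $W$.

Let $\mathcal W$ be the event that each row of $W$ has at most $s$ nonzero entries, each row of $V$ has at most $s/(2K)$ nonzero entries, and
$$\|W\|_2\le\rho/2,\qquad\|V-\mathbb EV\|_2\le\rho/2.$$
By Chernoff's bound, the row conditions fail with probability at most $2Ne^{-cs/K}=o(1)$. Moreover,
$$\mathbb E\|W^\top W-N\sigma^2I\|_F^2\le b^2N(K\iota)^4=o(1),$$
and the same calculation applies to $V-\mathbb EV$, whose entries have smaller variance. Thus $\mathbb P(\mathcal W)=1-o(1)$. On $\mathcal W$, we have $A\in\mathcal C$. The prior is the law of $A$ conditional on $\mathcal W$.

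**Step 2: the negative entries cannot be located.** Take $W\in\mathcal W$, and obtain $W'$ by replacing one entry $-\iota$ with zero. The corresponding matrix $A'$ also belongs to $\mathcal C$.

The precision matrix $J_A$ of $(X_0,\dots,X_n)$ represents the quadratic form
$$x_0^\top\Gamma^{-1}x_0+\sum_{t=1}^n\|x_t-Ax_{t-1}\|_2^2,$$
and its spectrum lies in $[c,C]$. The series $\Gamma=\sum_{t\ge0}A^t(A^t)^\top$ gives $\|\Gamma-\Gamma'\|_F\le C\iota$. Hence
$$\|J_A-J_{A'}\|_F\le C\sqrt n\,\iota=C/\log^2s.$$
Under $A$, the log-likelihood ratio of $A$ against $A'$ has mean at most $C/\log^4s$. By D2, it exceeds $\log2$ with probability at most $2e^{-c\log^2s}$. Every bounded statistic $\phi\ge0$ therefore satisfies
$$\mathbb E_A\phi\le2\,\mathbb E_{A'}\phi+2e^{-c\log^2s}\sup\phi.\tag{12}$$

Put $R:=Ns^{1-\eta/4}$ and
$$\phi_{ij}:=\frac{\mathbf 1\{\hat A_{ij}\ne0\}}{\max\{\|\hat A\|_0,R\}}.$$
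Then $\phi_{ij}\le1/R$ and $\sum_{i,j}\phi_{ij}\le1$. Under the product law, the probability of $W$ is at most $2\pi$ times that of $W'$, and for fixed $(i,j)$ the map $W\mapsto W'$ is injective. Summing (12) gives
$$\mathbb E\Big[\mathbf 1_{\mathcal W}\sum_{(i,j):\,W_{ij}=-\iota}\phi_{ij}\Big]\le4\pi+\frac{2Nb}R\,e^{-c\log^2s}=o(1).$$
On $\mathcal W$, the positive entries of $A$ number at most $2N+Ns/K=o(R)$. Markov's inequality now yields
$$\mathbb P\big(\mathcal W,\ \|\hat A\|_0\ge R,\ \operatorname{FDP}(\hat A)\le1-\eta\big)=o(1).\tag{13}$$

**Step 3: an explosive comparison matrix.** Fix $W\in\mathcal W$. Let $A^+$ and $\bar A$ be obtained by replacing $W$ with $V$ and $\mathbb EV$, respectively. The rows of $\mathbb EV$ have sum $w:=\iota s/4$. Define $\kappa$ and $\mu>0$ by
$$\kappa:=w\sqrt{N/b}\asymp\sqrt{s/K},\qquad\mu^{k+1}:=\kappa\rho^k.$$
By (11), $\mu^{k+1}\ge cs^{\eta/4}$. Also, $(\mu/\rho)^{k+1}=\kappa/\rho\le\sqrt s$. Since $k\ge8$, this implies $(\mu/\rho)^4\le q_j$ for every $j$.

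Put $\chi_0:=1$ and $\chi_j:=\chi_{j-1}\rho\sqrt{q_j}/\mu$, so that $\chi_k=\mu/w$. Give each coordinate in $I_j$ the weight
$$\omega_j:=\frac1{\chi_j^4|I_j|},$$
and give the unused coordinates weight $\omega_0$. Let $\|\cdot\|_*$ be the weighted $\ell^4$-norm, whose fourth power is the weighted sum of the $|x_i|^4$. Since
$$\omega_j/\omega_{j-1}=(\mu/\rho)^4/q_j\le1,$$
every matrix $E$ satisfies
$$\|E\|_*\le(\omega_0/\omega_k)^{1/4}\|E\|_4=\frac\mu w\Big(\frac bN\Big)^{1/4}\|E\|_4.\tag{14}$$

Let $T:=\bar A/\mu$. After the coordinates in $I_j$ are divided by $\chi_j$, this matrix acts by averaging. It averages over each group in the tree, and it sends the mean of $I_k$ to every coordinate of $I_0$. By Jensen's inequality, $\|T\|_*\le1$. It has eigenvalue one, and $P:=T^{k+1}$ is the projection onto the layer means.

On the circle $|\zeta-1|=1/(2(k+1))$, we have
$$\tfrac12\le|\zeta|^{k+1}\le2,\qquad|\zeta^{k+1}-1|\ge\tfrac13.$$
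The identity
$$(\zeta I-T)^{-1}=\Big(\frac P{\zeta^{k+1}-1}+\frac{I-P}{\zeta^{k+1}}\Big)\sum_{j=0}^k\zeta^{k-j}T^j$$
therefore gives, on this circle,
$$\|(\zeta I-T)^{-1}\|_*\le Ck\le C\log s.\tag{15}$$

**Step 4: few coefficients cannot restore stability.** Suppose that
$$\|\hat A\|_0<R,\qquad\|\hat A-A\|_{\rm row}\le\delta:=s^{\eta/20}\sqrt{s/n}.$$
The matrix $E:=\hat A-A^+$ has at most $2R$ nonzero entries, and its row norms are at most $\delta+\iota\sqrt s\le2\delta$. Hölder's inequality gives
$$|E_ix|\le2\delta\|E_i\|_0^{1/4}\|x\|_4,$$
so $\|E\|_4\le2\delta(2R)^{1/4}$. By (14),
$$\frac{\|E\|_*}\mu\le\frac{C\delta\,(bs^{1-\eta/4})^{1/4}}{\iota s}\le Cs^{-\eta/80}\log^3s.$$

On $\mathcal W$, we also have $\|V-\mathbb EV\|_\infty\le3w$. The Riesz–Thorin theorem gives $\|V-\mathbb EV\|_4\le C\sqrt w$. By (14),
$$\|A^+-\bar A\|_*/\mu\le C\kappa^{-1/2}\le Cs^{-1/8}.$$

Thus $\|\hat A/\mu-T\|_*=o(1/\log s)$. By (15), no eigenvalue crosses the circle as the matrix moves along the segment from $T$ to $\hat A/\mu$. Hence $\hat A/\mu$ has an eigenvalue inside it, and
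$$\operatorname{rad}(\hat A)^{k+1}\ge\mu^{k+1}/2\ge cs^{\eta/4}.$$
Since $k\le C\log s$, it follows that $\operatorname{rad}(\hat A)>1+c$.

On $\mathcal W$, the event (2) therefore requires $\|\hat A\|_0\ge R$. Equation (13) completes the proof. ∎

## Appendix D: Known results used in the proofs

**D1 (Riesz–Thorin).** For $p\ge2$, every matrix satisfies $\|B\|_p\le\|B\|_2^{2/p}\|B\|_\infty^{1-2/p}$.

**D2 (Hanson–Wright; see Rudelson and Vershynin, 2013).** If $Y$ is a centered Gaussian vector whose covariance has norm at most $C$, then, for every deterministic $B$ and $x>0$,
$$\mathbb P\big(|Y^\top BY-\mathbb EY^\top BY|>x\big)\le2\exp\Big(-c\min\Big\{\frac{x^2}{\|B\|_F^2},\frac x{\|B\|_2}\Big\}\Big).$$

**D3 (Matrix Bernstein; Tropp, 2012, Theorem 1.6).** Let a $d\times d$ matrix $Y$ have independent centered entries bounded by $a$. If their variances sum to at most $v$ in every row and column, then
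$$\mathbb P(\|Y\|_2\ge x)\le2d\exp\Big(-\frac{x^2/2}{v+ax/3}\Big).$$

**D4 (Restricted eigenvalues; Basu and Michailidis, 2015, Proposition 4.2).** For $A\in\mathcal C$ and $n\ge C\log d$, with probability at least $1-Ce^{-cn}$,
$$v^\top\hat\Gamma v\ge c\|v\|_2^2-C\frac{\log d}n\|v\|_1^2\qquad\text{for all }v\in\mathbb R^d.$$

## References

Achlioptas, D. and McSherry, F. (2007). Fast computation of low-rank matrix approximations. *J. ACM* 54.

Adamek, R., Smeekes, S. and Wilms, I. (2023). Sparse high-dimensional vector autoregressive bootstrap. Preprint.

Anderson, T. W. (1971). The stationarity of an estimated autoregressive process. Technical Report 7, Stanford University.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43.

Chakraborty, S., Lederer, J. and von Sachs, R. (2023). Lag selection and estimation of stable parameters for multiple autoregressive processes through convex programming. arXiv:2303.02114.

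Guillot, D. and Rajaratnam, B. (2012). Retaining positive definiteness in thresholded matrices. *Linear Algebra Appl.* 436.

Han, F., Lu, H. and Liu, H. (2015). A direct estimation of high dimensional stationary vector autoregressions. *J. Mach. Learn. Res.* 16.

He, Y., She, Y. and Wu, D. (2013). Stationary-sparse causality network learning. *J. Mach. Learn. Res.* 14.

Heaps, S. E., Jermyn, I. H., Wang, Y. and Wilkinson, D. J. (2026). Bayesian inference of sparsity in stable vector autoregressive processes. arXiv:2605.05359.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.

Jongeneel, W., Sutter, T. and Kuhn, D. (2023). Efficient learning of a linear dynamical system with stability guarantees. *IEEE Trans. Automat. Control* 68.

Kazemipour, A., Miran, S., Pal, P., Babadi, B. and Wu, M. (2017). Sampling requirements for stable autoregressive estimation. *IEEE Trans. Signal Process.* 65.

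Kock, A. B. and Callot, L. (2015). Oracle inequalities for high dimensional vector autoregressions. *J. Econometrics* 186.

Krampe, J. and Paparoditis, E. (2021). Sparsity concepts and estimation procedures for high-dimensional vector autoregressive models. *J. Time Series Anal.* 42.

Nicholson, W. B., Wilms, I., Bien, J. and Matteson, D. S. (2020). High dimensional forecasting via interpretable vector autoregression. *J. Mach. Learn. Res.* 21.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Widman, K.-O. (1971). Hölder continuity of solutions of elliptic systems. *Manuscripta Math.* 5.

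Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7.
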